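\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Scal}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\textbf{Sparse and Volatile Mean-Reverting Portfolios:\\ KKT Points with an Optimal Approximation Ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mousavi and Michailidis minimize the predictability, portmanteau or crossing statistic of a portfolio under volatility and cardinality constraints. They prove that a subsequence of their iterates tends to a Karush--Kuhn--Tucker (KKT) point if Robinson's condition holds at its limit. Such a point can be worse, by any factor, than another portfolio of the same assets. We give a method with feasible iterates whose whole sequence converges. The limit is a KKT point under Robinson's condition, and a strictly feasible start removes the need for any condition on the limit. For portfolios of $k$ assets and $q$ lags, the limit is also within a factor $3(r+2)/(r+4)$ of the best portfolio of the same assets, where $r\le\min\{k,\sqrt{2q+2}\}$. The same bound holds against neighboring sets of assets. The factor is at most $2$ for $q\le4$ and is always below $3$. It comes from an explicit isotropic distribution on a quadric cone with optimal fourth moments. We show that $3(k+2)/(k+4)$ is the exact worst-case gap of the semidefinite relaxation on $k\ge2$ assets. Known hardness results imply that, unless P${}={}$NP, no polynomial-time method can lower the constant $3$ or extend the comparison to all sets of assets.
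\end{abstract}

\section{Introduction}

A trader who bets on mean reversion needs a basket that returns quickly to its average, moves enough to pay for the trades, and contains few assets. Cuturi and d'Aspremont \cite{CA} measure the first property by the predictability, portmanteau and crossing statistics, and enforce the second by a variance threshold. Mousavi and Michailidis \cite{MM} add a cardinality constraint and treat the three statistics in one model:
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\R^n}\quad & f(x):=\alpha\,x^TA_1x+\gamma\sum_{i=2}^q(x^TA_ix)^2\\
\text{subject to}\quad & x^TA_0x\ge\phi,\qquad x^Tx=1,\qquad \|x\|_0\le k .
\end{aligned}
\end{equation}
Here $A_0\succ0$ is the covariance matrix, $A_1,\dots,A_q$ are symmetric matrices formed from autocovariances, $q\ge2$, $\phi>0$, $\alpha\in\{0,1\}$ and $\gamma\ge0$. Predictability corresponds to $(\alpha,\gamma)=(1,0)$, the portmanteau criterion to $(0,1)$, and the crossing statistic to $\alpha=1$, $\gamma>0$.

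The main result of \cite{MM}, Theorem 2.2 there, concerns a penalty decomposition method that is given a feasible point. If all $A_i\succeq0$, a subsequence of its iterates converges, and the limit is a KKT point provided that it satisfies Robinson's condition. Other work gives stationarity results for general classes of problems. Inexact penalty decomposition \cite{KL} and augmented Lagrangian methods \cite{JKMW} reach Mordukhovich-stationary points under an asymptotic regularity condition, and \cite{MKBK} develops penalty decomposition over sparse symmetric sets. Recently, Birgin and Mart\'inez \cite{BM} obtained Bouligand (B-) stationarity of the feasible limit points that satisfy a linear independence condition.

These stationarity results do not say how well the computed portfolio reverts to its mean. Even a strict local minimizer of (\ref{P}) can have a positive value while other weights on the same assets give zero; see Section~\ref{sec:ex}. For $\gamma=0$, Mousavi and Shen \cite{MS} overcome this by solving the problem exactly on a given set of assets and improving the set greedily. For $\gamma>0$, the problem on a given set is itself NP-hard. Algebraic methods \cite{Bar,GP} apply to it in time $k^{O(q)}$. Its semidefinite relaxation was introduced in \cite{CA}, where several lags are handled through general rounding bounds that grow logarithmically in $q$.

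We propose a different method for (\ref{P}) and prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item The iterates are feasible and the whole sequence converges, for arbitrary symmetric $A_i$.
\item The limit is a KKT point under a condition weaker than Robinson's, which can be enforced whenever the starting point is strictly feasible. It is B-stationary under a condition weaker than that of \cite{BM}. A KKT residual $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations.
\item If all $A_i\succeq0$, and also under a weaker sign condition, the limit is within the factor
\begin{equation}\label{eq:c}
c_r:=\frac{3(r+2)}{r+4},\qquad r:=\min\Big\{k,\Big\lfloor\frac{\sqrt{8q+9}-1}{2}\Big\rfloor\Big\},
\end{equation}
of the optimum on its own assets, and on every admissible set obtained by exchanging at most $s$ of them. The number $s$ is chosen by the user. For the values $q\in\{2,3,4\}$ tested in \cite{MM}, we have $c_r\le2$.
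\end{itemize}
For fixed $s$, an iteration solves polynomially many convex problems of size polynomial in $k$ and $q$. Theorem~\ref{thm:sharp} shows in what sense the last guarantee is optimal.

The main new tool is Lemma~\ref{lem:cone}, which rounds a semidefinite solution without violating the volatility constraint. Its closest predecessors use random signs. Signs in an eigenbasis of an indefinite form preserve the value of that form \cite{BNR,HLNZ}. Deshpande, Tulsiani and Vishnoi \cite{DTV} round by signs for subspace approximation; their result gives the factor $3$ for the portmanteau criterion with rank-one $A_i$ and no volatility or cardinality constraint. In dimension $m$, signs have fourth moments as large as $3-2/m$. Our distribution lowers this to the optimal value $3-6/(m+4)$.

The remaining ingredients are borrowed. Majorizing the quartic objective in the variable $xx^T$ follows Zhao and Palomar \cite{ZP}. Exchanges of assets follow \cite{BE,MS}, and the rank reduction is that of Pataki \cite{Pat}. Convergence of the whole sequence uses the {\L}ojasiewicz argument of \cite{AMA,ABS}.

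\textbf{Organization.}
Section~\ref{sec:method} describes the method and states the results. Section~\ref{sec:ex} gives examples that separate them from the earlier guarantees, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\one$ for the all-ones vector. A \emph{support} is a set $S\subseteq[n]$ with $|S|=k$. The vectors vanishing outside $S$ form the subspace $\R^S$, and $M_{SS}$ is a principal submatrix of $M$. The constant $c_m=3(m+2)/(m+4)$ is increasing in $m$. Throughout,
\[
B:=A_0-\phi I,\qquad H(x):=\alpha A_1+2\gamma\sum_{i=2}^q(x^TA_ix)A_i,\qquad\text{so that}\quad\nabla f(x)=2H(x)x .
\]

\section{A Rounding and Fixed-Penalty Method for Portfolios with Sparsity and Volatility Constraints}\label{sec:method}

The method combines two moves. A rounding step proposes a portfolio of guaranteed quality on each nearby support. A penalty step then decreases $f$ and drives the KKT residual to zero. As in \cite{MM}, a feasible point is assumed to be known and convex subproblems are regarded as solved exactly. We treat eigenvalue problems and one monotone scalar equation in the same way.

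\subsection{Details of the Rounding and Penalty Algorithms}

The feasible set of (\ref{P}) is the union over all supports of
\[
\Omega_S:=\{x\in\R^S:\ \|x\|=1,\ x^TBx\ge0\}.
\]
We call $S$ \emph{feasible} if $\Omega_S\neq\emptyset$, and then put $f_S:=\min_{\Omega_S}f$. We call $S$ \emph{regular} if $B_{SS}$ has a positive eigenvalue or is zero. The other feasible supports are \emph{singular}. They satisfy $\phi=\lambda_{\max}((A_0)_{SS})$, so they exist for only finitely many values of $\phi$.

Let $V_S:=\R^S$ if $S$ is regular, and let $V_S\subset\R^S$ be the kernel of $B_{SS}$ if $S$ is singular. Let $P_S$ be the orthogonal projector onto $V_S$. In both cases $\Omega_S\subset V_S$, and on $V_S$ the form $x^TBx$ either vanishes identically or takes a positive value.

\medskip\noindent
$\bullet$ \emph{The rounding step.} For a feasible support $S$, consider the convex relaxation
\begin{equation}\label{SDP}\tag{$R_S$}
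\begin{aligned}
\ell_S:=\min_X\quad & F(X):=\alpha\tr(A_1X)+\gamma\sum_{i=2}^q\tr(A_iX)^2\\
\text{subject to}\quad & \tr(BX)\ge0,\quad\tr X=1,\quad X\succeq0,\quad\operatorname{range}X\subseteq V_S .
\end{aligned}
\end{equation}
Taking $X=xx^T$ shows that $\ell_S\le f_S$. We round a solution with the following distribution.

\begin{lemma}\label{lem:cone}
Let $C$ be a symmetric $m\times m$ matrix with $\tr C=0$. There is an explicit random vector $\zeta\in\R^m\setminus\{0\}$, taking $O(m^4)$ values, such that
\[
\zeta^TC\zeta=0\ \text{ always},\qquad \E\,\zeta\zeta^T=I,\qquad \E\,(a^T\zeta)^4\le c_m\|a\|^4\quad\text{for all }a\in\R^m .
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Rounding on a feasible support $S$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Solve (\ref{SDP}) and reduce the solution $X$ to rank $m\le r$, as in Section~\ref{pf:round}.
\STATE Write $X=UU^T$ with $U\in\R^{n\times m}$. Set $\tau=\tr(BX)/m$ and $C=U^TBU-\tau I$.
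\STATE List the values $\zeta$ of the random vector given by Lemma~\ref{lem:cone} for $C$.
\STATE Among the points $U\zeta/\|U\zeta\|$, return one with the least value of $f$. Call it $\hat x_S$.
\end{algorithmic}
\end{algorithm}

\noindent
$\bullet$ \emph{The penalty step.} Put $\delta_i:=\lambda_{\max}(A_i)-\lambda_{\min}(A_i)$ and $\kappa:=\gamma\sum_{i=2}^q\delta_i^2$. Fix $\rho>0$ with $\rho\ge2\kappa$. For a unit vector $z$, let $Q(z):=H(z)-\rho zz^T$. On the unit sphere,
\[
x^TQ(z)x=x^TH(z)x+\tfrac{\rho}{2}\|xx^T-zz^T\|_F^2-\rho .
\]
Up to a constant, this is the linearization of $F$ at $zz^T$ plus a penalty. It is quadratic in $x$. Hence Algorithm~\ref{alg:round}, applied with $(\alpha,\gamma,A_1)=(1,0,Q(z))$, minimizes it exactly over $\Omega_S$; see Theorem~\ref{thm:round}(ii).

\medskip\noindent
$\bullet$ \emph{The supports searched.} The family $\Scal$ of \emph{admissible} supports is either $\Scal_{\rm feas}$, all feasible supports, or $\Scal_{\rm reg}$, all regular supports. Any feasible starting point allows the first choice. A starting point with $x_0^TA_0x_0>\phi$ also allows the second. For an integer $s\ge0$, let
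\[
\Ncal(S):=\{S'\in\Scal:\ |S'\setminus S|\le s\}.
\]
This set has at most $(1+k(n-k))^s$ elements. Each $\hat x_S$ is computed when first needed and then stored.

\begin{algorithm}[H]
\caption{Rounding and fixed-penalty method for (\ref{P})}\label{alg:main}
\begin{algorithmic}[1]
\STATE Inputs: $\rho$, $s$, $\Scal$, a support $S_0\in\Scal$, and $x_0\in\Omega_{S_0}$.
\FOR{$j=0,1,2,\dots$}
\STATE If $\min_{S\in\Ncal(S_j)}f(\hat x_S)<f(x_j)$, let $T_j$ attain this minimum and set $z_j=\hat x_{T_j}$ (a \emph{restart}). Otherwise set $(T_j,z_j)=(S_j,x_j)$.
\STATE Let $(S_{j+1},x_{j+1})$ minimize $x^TQ(z_j)x$ over $S\in\Ncal(T_j)$ and $x\in\Omega_S$. Choose the sign so that $x_{j+1}^Tz_j\ge0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The bounds on the objective value use the sign condition
\begin{equation}\label{N}\tag{N}
x^TA_ix\ge0\qquad\text{for all }i\in[q]\text{ and all feasible points $x$ of (\ref{P}).}
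\end{equation}
It follows from the assumption $A_i\succeq0$ of \cite[Theorem 2.2]{MM}. Wherever (\ref{N}) is not mentioned, $A_1,\dots,A_q$ are arbitrary symmetric matrices.

\textbf{Analysis of Algorithm \ref{alg:round}.}
We first record a standard consequence of the S-lemma.

\begin{lemma}\label{lem:S}
Let $S$ be feasible, let $Q$ be symmetric, and let $\theta=\min_{x\in\Omega_S}x^TQx$. There is $\lambda\ge0$ such that $Q-\lambda B-\theta I$ is positive semidefinite on $V_S$ and every minimizer $x$ satisfies
\[
P_S(Q-\lambda B-\theta I)x=0,\qquad\lambda\,x^TBx=0 .
\]
Moreover, $\lambda\le M_S\|Q\|$, where $M_S$ depends only on $B$ and $S$.
\end{lemma}

\begin{theorem}\label{thm:round}
For every feasible support $S$, Algorithm~\ref{alg:round} is well defined and $\hat x_S\in\Omega_S$. Moreover:
\begin{itemize}
\item[(i)] If (\ref{N}) holds, then $f(\hat x_S)\le c_r\ell_S\le c_rf_S$.
\item[(ii)] If $\gamma=0$, then $f(\hat x_S)=\ell_S=f_S$.
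\end{itemize}
\end{theorem}

The exactness of the relaxation in part (ii) is known \cite{CA,MS}.

\textbf{Analysis of Algorithm \ref{alg:main}.}
As in \cite{MM}, a point $x\in\Omega_\Lcal$ is a \emph{KKT point} of (\ref{P}) with support $\Lcal$ if there are $\lambda,\mu\in\R$ and $w\in\R^n$ such that
\begin{equation}\label{KKT}
H(x)x-\lambda A_0x+\mu x+w=0,\qquad w_\Lcal=0,\qquad\lambda\ge0,\qquad\lambda(x^TA_0x-\phi)=0 .
\end{equation}
Robinson's condition holds at $(x,\Lcal)$ exactly when $x^TA_0x>\phi$ or the vectors $(A_0x)_\Lcal$ and $x_\Lcal$ are linearly independent \cite[Section 2.1]{MS}. A feasible point $x$ is \emph{B-stationary} if $\nabla f(x)^Td\ge0$ for all $d$ in the tangent cone of the feasible set at $x$. Our main result follows.

\begin{theorem}\label{thm:main}
Let $\{(S_j,x_j)\}$ be generated by Algorithm~\ref{alg:main}, and let $\Lcal$ be any support that equals $S_j$ for infinitely many $j$.
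\begin{itemize}
\item[(i)] Every $x_j$ is feasible, $f(x_j)$ is nonincreasing, and $\sum_j\|x_{j+1}-x_j\|<\infty$. The whole sequence converges to a point $x^*\in\Omega_\Lcal$.
\item[(ii)] If $\Lcal$ is regular, then $x^*$ satisfies (\ref{KKT}). This is the case if Robinson's condition holds at $(x^*,\Lcal)$, and it is always the case if $\Scal=\Scal_{\rm reg}$.
\item[(iii)] If $s\ge2$ and every support $S$ with $x^*\in\R^S$ is regular, then $x^*$ is B-stationary.
\item[(iv)] If (\ref{N}) holds, then, with $c_r$ as in (\ref{eq:c}),
\[
f(x^*)\ \le\ c_r\,\ell_S\ \le\ c_r\min_{x\in\Omega_S}f(x)\qquad\text{for all }S\in\Ncal(\Lcal).
\]
If $\gamma=0$, this holds with $1$ in place of $c_r$ and without (\ref{N}).
\item[(v)] Let $\Delta$ be $f(x_0)$ minus the optimal value of (\ref{P}). For every $N\ge1$ there are $j<2N$, $\lambda\ge0$ and $\mu\in\R$ with $\lambda(x_j^TA_0x_j-\phi)=0$ and
\[
\big\|P_{S_j}\big(H(x_j)-\lambda A_0+\mu I\big)x_j\big\|\le\sqrt{\frac{9\rho\Delta}{2N}} .
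\]
Under (\ref{N}), the same iterate satisfies $f(x_j)\le c_r\ell_S+\Delta/N$ for all $S\in\Ncal(S_j)$.
\end{itemize}
\end{theorem}

With $\Scal=\Scal_{\rm feas}$, parts (i) and (ii) deliver the guarantee of \cite[Theorem 2.2]{MM} from the same input, now for the whole sequence. Part (iv) adds that $f(x^*)\le c_rf(y)$ for every feasible $y$ with at most $s$ nonzero entries outside $\Lcal$. With $\Scal=\Scal_{\rm reg}$, this comparison still covers every such $y$ with $y^TA_0y>\phi$. For regular $S_j$, the norm in (v) is the residual of (\ref{KKT}) with the best choice of $w$. Its bound does not deteriorate when the constraint gradients are nearly dependent.

\textbf{Nonconvex Objective Functions.}
Theorem 2.3 of \cite{MM} allows indefinite $A_i$ but assumes that a level set of $f$ is bounded. Theorem~\ref{thm:main} needs no such assumption. The ratio in (iv) can also apply to indefinite matrices, since (\ref{N}) concerns only volatile portfolios. For instance, the symmetrized lag-$i$ autocovariance of a stationary process is $A_i=A_0-\frac12\Sigma_i$, where $\Sigma_i$ is the covariance of the $i$-step increments. For these matrices, (\ref{N}) holds as soon as $\phi\ge\frac12\max_i\lambda_{\max}(\Sigma_i)$.

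\textbf{Optimality of the Guarantees.}
The last theorem concerns the constant, the restriction to nearby supports, and the regularity condition.

\begin{theorem}\label{thm:sharp}
The following hold even for instances with all $A_i\succeq0$.
\begin{itemize}
\item[(i)] For every $k\ge2$ there is an instance with $n=k$, $q=O(k^2)$ and $f_S=c_k\ell_S>0$ for $S=[n]$. Thus the largest possible ratio $f_S/\ell_S$ is exactly $3(k+2)/(k+4)$ for given $k$, and is $3-\Theta(q^{-1/2})$ for given $q$.
\item[(ii)] Let $\eta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates (\ref{P}) within the factor $3-\eta$, even when $k=n$.
\item[(iii)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates (\ref{P}) within any finite factor when $k$ is arbitrary.
\item[(iv)] If $S$ is singular and $x\in\Omega_S$, there is a predictability objective for which $x$ minimizes $f$ over $\Omega_S$ but (\ref{KKT}) fails with $\Lcal=S$.
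\end{itemize}
Parts (ii) and (iii) remain true when a strictly feasible point is supplied.
\end{theorem}

Parts (ii) and (iii) are direct consequences of \cite{GRSW} and \cite{TP}, respectively.

\section{Analytical Examples}\label{sec:ex}

We report no experiments on market data. Instead, three small instances show that the earlier guarantees do not imply ours. In each of them $k=n$, the only support is regular, and the optimal value is $0$. By Theorem~\ref{thm:round}, Algorithm~\ref{alg:main} reaches this value in one iteration.

\textbf{A poor strict local minimizer.}
Let $n=q=2$, $(\alpha,\gamma)=(0,1)$, $A_0=\diag(5,1)$, $\phi=2$, $A_1=0$, and $A_2=aa^T$ with $a=(\sqrt3/2,1/2)^T$. The feasible points are $\pm(\cos t,\sin t)$ with $|t|\le\pi/3$, and $f=\sin^4(t+\pi/3)$. The point $t=\pi/3$ is a strict local minimizer of value $9/16$ and satisfies Robinson's condition. At $t=-\pi/3$ the value is $0$. So no local optimality condition implies Theorem~\ref{thm:main}(iv).

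\medskip
For $(\alpha,\gamma)=(1,0)$ and $k=n$, the method of \cite{MM} minimizes
\[
x^TA_1x+\rho\big(\|x-y\|^2+\|x-z\|^2\big)
\]
over $\{x:x^TA_0x\ge\phi\}$, sets $y=x/\|x\|$ and $z=x$, and repeats. From time to time it increases $\rho$, with $\rho\to\infty$. A safeguard resets $y$ and $z$ to the known feasible point when needed, so that the minimum never exceeds a constant $\Upsilon$. In the next two examples, that feasible point and the initial $y$ and $z$ are $e_1$, and $\Upsilon=f(e_1)=1$.

\textbf{A poor KKT limit of penalty decomposition.}
Let $n=2$, $A_0=I$, $\phi=1/4$, $A_1=\diag(1,0)$ and $\rho\ge1$. If $y=e_1$ and $z=te_1$ with $t\in[1/2,1]$, then $x=t'e_1$ with $t'=\rho(1+t)/(1+2\rho)\in[1/2,1]$. Thus $y=e_1$ forever. The limit $e_1$ satisfies Robinson's condition and has value $1$, whereas $f(e_2)=0$.

\textbf{A limit of penalty decomposition that is not a KKT point.}
Let $n=3$, $A_0=\diag(2,1,3)$, $\phi=2$, $A_1=aa^T$ with $a=(1,1,0)^T$, and $\rho\ge9$. Each update of $x$ satisfies
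\[
A_1x+\rho(2x-y-z)=\lambda A_0x,\qquad\lambda(x^TA_0x-2)=0,
\]
together with $x^TA_1x\le1$ and $\|x-y\|,\|x-z\|\le\rho^{-1/2}$. Multiplying the first equation by $x^T$ gives $2\lambda\le3+2\sqrt\rho$, so $3\lambda<2\rho$. Its third coordinate reads $(2\rho-3\lambda)x_3=\rho(y_3+z_3)$. By induction, all iterates have third coordinate zero. The only feasible points with this property are $\pm e_1$, and they violate the second coordinate of (\ref{KKT}). Yet $e_3$ is strictly feasible and $f(e_3)=0$.

\section{Conclusion}\label{sec:conc}

For all three mean-reversion statistics, one convergent method produces a KKT point whose value is within a factor $c_r<3$ of the optimum on its own and neighboring supports. The worst-case factor for $k$ assets equals the gap of the semidefinite relaxation, and the uniform constant $3$ cannot be lowered in polynomial time unless P${}={}$NP. The guarantee is local in the choice of assets, and a guarantee against all choices is NP-hard to obtain. The price is that an iteration solves a semidefinite program of order $k$ for each neighboring support. The trading performance of the resulting portfolios remains to be tested.

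\newpage
\section{Appendix}

We use one fact about random signs \cite{ABI}. There is an explicit distribution on $O(m^2)$ points $\xi\in\{\pm1\}^m$ under which any four or fewer coordinates are independent and uniform. For such $\xi$, expanding the powers gives
\begin{equation}\label{eq:signs}
\E\,\xi\xi^T=I,\qquad\E\,(a^T\xi)^4=3\|a\|^4-2\sum_ia_i^4 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:cone}.}
\begin{proof}
For $m=1$ take $\zeta=1$. Let $m\ge2$. After a rotation, $C=\diag(\beta)$ with $\sum_i\beta_i=0$. We may assume $\beta\ne0$, because a vector constructed for any nonzero $\beta$ also serves for $C=0$. We construct the vector $u=(\zeta_i^2)_i$ first, starting from its second moments.

\emph{Step 1: the moment matrix.} The map $b\mapsto b/(1-b^2)$ is an increasing bijection from $(-1,1)$ to $\R$. For $t\ge0$, define $b_i\in(-1,1)$ by $b_i/(1-b_i^2)=t\beta_i$. As $t$ grows, $\sum_ib_i^2/(1-b_i^2)$ increases continuously from $0$ to $\infty$. Fix $t>0$ at which this sum is $2$, and put $d_i=2(1-b_i^2)>0$. Then $b_i/d_i=t\beta_i/2$ and $1/d_i=\frac12+b_i^2/d_i$, so
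\[
\sum_i\frac{b_i}{d_i}=0,\qquad\sum_i\frac{b_i^2}{d_i}=1,\qquad\sum_i\frac1{d_i}=\frac{m+2}2 .
\]
Let $D=\diag(d)$, $g=D^{-1}\one$, and
\[
K=\one\one^T-bb^T+D .
\]
Since $\beta$ is a multiple of $D^{-1}b$, these identities give
\begin{equation}\label{eq:K}
K\beta=0,\qquad Kg=\frac{m+4}{2}\,\one,\qquad g^TKg=\frac{(m+2)(m+4)}4,\qquad K_{ii}=\frac32\,d_i .
\end{equation}

\emph{Step 2: a decomposition of $K$ into nonnegative vectors.} Write $b=b^+-b^-$ in terms of its positive and negative parts. The sets $I_\pm=\{i:\pm b_i>0\}$ are both nonempty. Put $p_\pm=\sum_{i\in I_\pm}b_i^2/d_i$, so that $p_++p_-=1$. Split $D=D_++D_-+D_0$ according to the sign of $b_i$.

Let $v_+$ and $v_-$ be independent random vectors, where $v_\pm=(d_i/|b_i|)e_i$ with probability $b_i^2/(d_ip_\pm)$ for $i\in I_\pm$. Then
\[
\E\,v_\pm=b^\pm/p_\pm,\qquad\E\,v_\pm v_\pm^T=D_\pm/p_\pm .
\]
Since $|b_i|<1$, the vectors
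\[
v'=\one-b^+-b^-+p_+v_++p_-v_-,\qquad v''=\sqrt{p_+p_-}\,(v_++v_-)
\]
are nonnegative and nonzero. We have $\E\,v'=\one$ and
\begin{align*}
\E\,v'(v')^T&=\one\one^T+p_+D_++p_-D_--b^+(b^+)^T-b^-(b^-)^T,\\
\E\,v''(v'')^T&=p_-D_++p_+D_-+b^+(b^-)^T+b^-(b^+)^T .
\end{align*}
These two matrices sum to $K-D_0$. Multiply each value of $v'$ and $v''$ by the square root of its probability, and add the vectors $\sqrt{d_i}\,e_i$ with $b_i=0$. This gives
\[
K=\sum_lu^{(l)}(u^{(l)})^T
\]
with $O(m^2)$ nonzero vectors $u^{(l)}\ge0$. As $\beta^TK\beta=0$, each satisfies $\beta^Tu^{(l)}=0$. Also $g^Tu^{(l)}>0$.

\emph{Step 3: the random vector.} Let
\[
u=\frac{m+2}{2}\,\frac{u^{(l)}}{g^Tu^{(l)}}\qquad\text{with probability}\qquad\frac{(g^Tu^{(l)})^2}{g^TKg}.
\]
These probabilities sum to one. By (\ref{eq:K}),
\[
\E\,u=\frac{m+2}{2}\,\frac{Kg}{g^TKg}=\one,\qquad\E\,uu^T=\frac{m+2}{m+4}\,K .
\]
Put $\zeta_i=\xi_i\sqrt{u_i}$, with $\xi$ as in (\ref{eq:signs}) and independent of $u$. Then $\zeta\ne0$, it takes $O(m^4)$ values, $\zeta^TC\zeta=\beta^Tu=0$, and $\E\,\zeta\zeta^T=I$. Finally, let $z_i=a_i^2$. By (\ref{eq:signs}) and $2K_{ii}=3d_i$,
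\[
\E\,(a^T\zeta)^4=\frac{m+2}{m+4}\Big(3z^TKz-2\sum_iK_{ii}z_i^2\Big)=c_m\big((\one^Tz)^2-(b^Tz)^2\big)\le c_m\|a\|^4 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:S}.}
\begin{proof}
If $x^TBx$ vanishes on $V_S$, then $\theta$ is the least eigenvalue of the compression of $Q$ to $V_S$, and $\lambda=0$ works.

Otherwise fix a unit vector $v\in V_S$ with $v^TBv>0$. The homogeneous S-lemma \cite{PT} states the following. If $x^TBx$ takes a positive value, and $x^TBx\ge0$ implies $x^TMx\ge0$, then $M-\lambda B\succeq0$ for some $\lambda\ge0$. Apply it on $V_S$ with $M=Q-\theta I$, and put $Z=Q-\lambda B-\theta I$. A minimizer $x$ satisfies $0\le x^TZx=-\lambda x^TBx\le0$. Hence $\lambda x^TBx=0$ and $P_SZx=0$. Finally, $v^TZv\ge0$ gives $\lambda\le2\|Q\|/(v^TBv)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:round}.}\label{pf:round}
\begin{proof}
The feasible set of (\ref{SDP}) is nonempty and compact. Let $X=UU^T$ be optimal, where $U$ has full column rank $m\le k$.

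Suppose that $m(m+1)/2>q+1$. Then some symmetric $W\ne0$ solves the $q+1$ linear equations $\tr(MUWU^T)=0$ for $M=I,B,A_2,\dots,A_q$. It is indefinite, because $U^TU\succ0$ and $\tr(U^TUW)=0$. Choose its sign so that $\tr(A_1UWU^T)\le0$. The matrix $U(I+W/|\lambda_{\min}(W)|)U^T$ is feasible, has smaller rank, and has no larger value of $F$. Repeating this step, we reach $m\le r$.

The matrix $C=U^TBU-\tau I$ has trace zero, and $\tau\ge0$. Let $y=U\zeta$. Then $y\in V_S\setminus\{0\}$ and
\begin{equation}\label{eq:yB}
y^TBy=\tau\|\zeta\|^2\ge0 .
\end{equation}
So every candidate $y/\|y\|$ lies in $\Omega_S$.

(i) Let $A$ be one of $I,A_1,\dots,A_q$. By (\ref{N}) and Lemma~\ref{lem:S}, there is $\lambda\ge0$ such that $A-\lambda B$ is positive semidefinite on $V_S$. By (\ref{eq:yB}),
\[
y^TAy=\zeta^TM\zeta,\qquad M:=U^T(A-\lambda B)U+\lambda\tau I\succeq0,\qquad\tr M=\tr(AX).
\]
Write $M=\sum_la_la_l^T$. The triangle inequality in $L^2$ and Lemma~\ref{lem:cone} give
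\[
\big(\E\,(y^TAy)^2\big)^{1/2}\le\sum_l\big(\E\,(a_l^T\zeta)^4\big)^{1/2}\le\sqrt{c_m}\,\tr(AX).
\]
Define
\[
h(y):=\|y\|^4f(y/\|y\|)=\alpha\,(y^TA_1y)\|y\|^2+\gamma\sum_{i=2}^q(y^TA_iy)^2 .
\]
Using the Cauchy--Schwarz inequality on the first term, and $\tr X=1$, we obtain $\E\,h(y)\le c_mF(X)=c_m\ell_S$. Also $\ell_S\ge0$, since $\tr(A_1X)$ is the trace of a positive semidefinite matrix $M$. Further, $\E\|y\|^4\ge(\E\|y\|^2)^2=1$. Hence
\[
\E\big[h(y)-c_m\ell_S\|y\|^4\big]\le0 .
\]
Some value of $y$ therefore has $f(y/\|y\|)\le c_m\ell_S\le c_r\ell_S$.

(ii) Apply Lemma~\ref{lem:S} to $Q=\alpha A_1$, so that $\theta=f_S$, and put $Z=Q-\lambda B-\theta I$. Then
\[
\theta\ge\ell_S=\theta+\lambda\tr(BX)+\tr(U^TZU).
\]
The last two terms are nonnegative, so $\ell_S=\theta$, $\lambda\tau=0$ and $U^TZU=0$. By (\ref{eq:yB}), every value of $y$ satisfies $y^TQy=\theta\|y\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
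\begin{proof}
We begin with two estimates for one penalty step. Write $x=x_{j+1}$, $z=z_j$ and $\sigma_j=(1-(x^Tz)^2)^{1/2}$. The matrix $xx^T-zz^T$ has rank at most two, trace zero, and squared Frobenius norm $2\sigma_j^2$. Its nonzero eigenvalues, if any, are therefore $\pm\sigma_j$. Hence
\begin{equation}\label{eq:spread}
|x^TA_ix-z^TA_iz|\le\delta_i\sigma_j .
\end{equation}

\emph{Descent.} The pair $(T_j,z)$ competes in the penalty step. So $x^TQ(z)x\le z^TQ(z)z$, that is, $x^TH(z)x-z^TH(z)z\le-\rho\sigma_j^2$. Expanding the squares in $f$ gives
\[
f(x)-f(z)=x^TH(z)x-z^TH(z)z+\gamma\sum_{i=2}^q(x^TA_ix-z^TA_iz)^2\le-(\rho-\kappa)\sigma_j^2 .
\]
Together with the restart rule, this yields
\begin{equation}\label{eq:descent}
f(x_{j+1})+\tfrac\rho2\sigma_j^2\le f(z_j)=\min\Big\{f(x_j),\ \min_{S\in\Ncal(S_j)}f(\hat x_S)\Big\}.
\end{equation}

\emph{Residual.} Let $P=P_{S_{j+1}}$, and let $\lambda_{j+1}$ be the multiplier given by Lemma~\ref{lem:S} for $Q(z)$ and $S_{j+1}$. These multipliers form a bounded sequence, since $Q$ is bounded on the sphere and there are finitely many supports. Put
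\[
\nu_{j+1}=x^TH(x)x,\qquad R_{j+1}=P\big(H(x)-\lambda_{j+1}B-\nu_{j+1}I\big)x,\qquad\Pi=I-xx^T .
\]
Since $Px=x$ and $\lambda_{j+1}x^TBx=0$, the projectors $P$ and $\Pi$ commute and $R_{j+1}=\Pi R_{j+1}$. Lemma~\ref{lem:S} gives $P\Pi(Q(z)-\lambda_{j+1}B)x=0$. Subtracting,
\[
R_{j+1}=P\Pi\big[(H(x)-H(z))x+\rho(z^Tx)z\big].
\]
We have $\|\Pi z\|=\sigma_j$. Also $\|\Pi A_ix\|\le\delta_i/2$, because $\Pi A_ix$ does not change when a multiple of $I$ is subtracted from $A_i$. With (\ref{eq:spread}), this gives
\begin{equation}\label{eq:res}
\|R_{j+1}\|\le(\kappa+\rho)\sigma_j\le\tfrac32\rho\,\sigma_j .
\end{equation}

(i) The iterates are feasible by construction. By (\ref{eq:descent}), $f(x_j)$ is nonincreasing, and it has a finite limit $f_\infty$. After a restart at a support $S$, all later values are at most $f(\hat x_S)$. So each support causes at most one restart, and there is $j_0$ with $(T_j,z_j)=(S_j,x_j)$ for all $j\ge j_0$. For these $j$, the sign rule gives $\|x_{j+1}-x_j\|^2=2-2x_{j+1}^Tx_j\le2\sigma_j^2$. It remains to prove that $\sum_j\sigma_j<\infty$.

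Put $\varepsilon_j=f(x_j)-f_\infty$. If some $\varepsilon_j$ is zero, then all later $\sigma_j$ vanish by (\ref{eq:descent}). So assume that all $\varepsilon_j>0$. For each feasible support $S$, consider the polynomial
\[
G_S(x,t,\nu)=f(x)-t^2\,x^TBx-\nu(\|x\|^2-1)\qquad\text{on }V_S\times\R^2 .
\]
The points $\omega_j=(x_j,\sqrt{\lambda_j},\nu_j)$ form a bounded sequence. By complementarity,
\[
G_{S_j}(\omega_j)=f(x_j),\qquad\nabla G_{S_j}(\omega_j)=(2R_j,0,0).
\]

The {\L}ojasiewicz inequality \cite{Loj} states that, for a real polynomial $G$ and a point $\bar\omega$, there are $\vartheta\in(0,1)$ and $C_1>0$ with $|G(\omega)-G(\bar\omega)|^\vartheta\le C_1\|\nabla G(\omega)\|$ near $\bar\omega$. The accumulation points $(S,\bar\omega)$ of $(S_j,\omega_j)$ form a compact set, on which $G_S(\bar\omega)=f_\infty$. Cover this set by finitely many such neighborhoods, and take the largest $\vartheta$ and $C_1$. For large $j$ we have $\varepsilon_j\le1$, and hence by (\ref{eq:res})
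\[
\varepsilon_j^\vartheta\le3C_1\rho\,\sigma_{j-1}.
\]
In particular, $\sigma_{j-1}>0$. By concavity and (\ref{eq:descent}),
\[
\varepsilon_j^{1-\vartheta}-\varepsilon_{j+1}^{1-\vartheta}\ge(1-\vartheta)\,\frac{\varepsilon_j-\varepsilon_{j+1}}{\varepsilon_j^{\vartheta}}\ge\frac{\sigma_j^2}{C_2\,\sigma_{j-1}},\qquad C_2:=\frac{6C_1}{1-\vartheta}.
\]
The arithmetic--geometric mean inequality now gives
\[
2\sigma_j\le\sigma_{j-1}+C_2\big(\varepsilon_j^{1-\vartheta}-\varepsilon_{j+1}^{1-\vartheta}\big).
\]
Summing over large $j$ shows that $\sum_j\sigma_j<\infty$. So $x_j$ converges to some $x^*$, which lies in the closed set $\Omega_\Lcal$.

(ii) Let $S\in\Ncal(\Lcal)$ and $y\in\Omega_S$. For the infinitely many $j\ge j_0$ with $S_j=\Lcal$, we have $x_{j+1}^TQ(x_j)x_{j+1}\le y^TQ(x_j)y$. In the limit, $(x^*)^TQ(x^*)x^*\le y^TQ(x^*)y$. If also $x^*\in\R^S$, then $x^*$ minimizes this quadratic form over $\Omega_S$. Since $Q(x^*)x^*=H(x^*)x^*-\rho x^*$, Lemma~\ref{lem:S} gives $\lambda\ge0$ and $\nu\in\R$ with
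\begin{equation}\label{eq:limit}
P_S\big(H(x^*)-\lambda B-\nu I\big)x^*=0,\qquad\lambda\,(x^*)^TBx^*=0 .
\end{equation}
Take $S=\Lcal$. If $\Lcal$ is regular, then $P_\Lcal$ is the coordinate projector. So (\ref{KKT}) holds with $\mu=\lambda\phi-\nu$ and $w=-(H(x^*)-\lambda B-\nu I)x^*$. If $\Lcal$ is singular, then $(Bx^*)_\Lcal=0$. In that case the volatility constraint is active and $(A_0x^*)_\Lcal=\phi x^*_\Lcal$, so Robinson's condition fails.

(iii) Multiplying (\ref{eq:limit}) by $(x^*)^T$ shows that $\nu=(x^*)^TH(x^*)x^*$, whatever $S$ is. Put $g=(H(x^*)-\nu I)x^*$ and $J=\{i:x_i^*\ne0\}\subseteq\Lcal$. We claim that (\ref{eq:limit}) has a solution $\lambda\ge0$ for every support $S\supseteq J$.

If $|J|=k$, then $S=\Lcal$ and this was shown in (ii). Otherwise, for $l\in S\setminus J$, consider the interval
\[
\Lambda_l=\big\{\lambda\ge0:\ \lambda\,(x^*)^TBx^*=0,\ \ g_i=\lambda(Bx^*)_i\ \text{ for all }i\in J\cup\{l\}\big\}.
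\]
Let $l,l'\in S\setminus J$, possibly equal. There is a support $S'$ with $J\cup\{l,l'\}\subseteq S'\subseteq\Lcal\cup\{l,l'\}$. It is regular by hypothesis, and it belongs to $\Ncal(\Lcal)$ because $s\ge2$. By (\ref{eq:limit}) for $S'$, we have $\Lambda_l\cap\Lambda_{l'}\ne\emptyset$. Finitely many pairwise intersecting intervals have a common point, which proves the claim.

The feasible set is a finite union of the closed sets $\Omega_S$. So a tangent vector $d$ at $x^*$ is tangent to some $\Omega_S$ with $S\supseteq J$. Then $d\in\R^S$ and $d^Tx^*=0$. If the volatility constraint is active, also $d^TBx^*\ge0$; if it is not, then $\lambda=0$. In both cases the claim gives $\nabla f(x^*)^Td=2\lambda\,d^TBx^*\ge0$.

(iv) Choose $j$ with $S_j=\Lcal$. By (\ref{eq:descent}), $f(x^*)\le f(x_{j+1})\le f(\hat x_S)$ for all $S\in\Ncal(\Lcal)$. Now apply Theorem~\ref{thm:round}.

(v) The $N$ numbers $f(x_{j-1})-f(x_{j+1})$, for $j=1,3,\dots,2N-1$, have sum at most $\Delta$. Choose $j$ for which this number is at most $\Delta/N$. By (\ref{eq:res}) and (\ref{eq:descent}),
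\[
\|R_j\|^2\le\tfrac94\rho^2\sigma_{j-1}^2\le\tfrac92\rho\,\big(f(x_{j-1})-f(x_j)\big)\le\frac{9\rho\Delta}{2N}.
\]
This is the first assertion, with $\lambda=\lambda_j$ and $\mu=\lambda_j\phi-\nu_j$. For $S\in\Ncal(S_j)$, we also have
\[
f(x_j)\le f(x_{j+1})+\Delta/N\le f(\hat x_S)+\Delta/N .
\]
Theorem~\ref{thm:round} gives the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}.}
\begin{proof}
(i) Let $d=k-1$. Define a random unit vector $\omega\in\R^d$ as follows. With probability $d/(d+2)$ it is $\xi/\sqrt d$, with $\xi$ as in (\ref{eq:signs}). Otherwise it is a uniformly chosen coordinate vector. Then
\[
\E\,(\omega^Ty)^2=\frac{\|y\|^2}{d},\qquad\E\,(\omega^Ty)^4=\frac{3\|y\|^4}{d(d+2)} .
\]
Put $p=3/(k+4)$ and $a=(\sqrt{1-p}\,\omega,\pm\sqrt p)\in\R^k$, with an independent uniform sign. This unit vector takes $O(k^2)$ values $a_2,\dots,a_q$, with probabilities $\pi_2,\dots,\pi_q$.

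For $v=(y,t)\in\R^d\times\R$, let $Y=\|y\|^2/d$ and $Z=t^2-Y$. Then
\begin{align*}
\E\,(a^Tv)^4&=p^2t^4+6p(1-p)\,t^2Y+3(1-p)^2\,\frac{k-1}{k+1}\,Y^2\\
&=c_kY^2+\big(2p^2+6p(1-p)\big)YZ+p^2Z^2,
\end{align*}
because $9+18(k+1)+3(k^2-1)=3(k+2)(k+4)$. Let $\epsilon=p^2/3$. Since $c_k<3$, comparing coefficients shows that
\begin{equation}\label{eq:gap}
\E\,(a^Tv)^4\ge c_k(Y+\epsilon Z)^2\qquad\text{whenever }Z\ge0 .
\end{equation}

The form $Y+\epsilon Z=(1-\epsilon)Y+\epsilon t^2$ is positive definite. Choose an invertible diagonal matrix $W$ such that $x=Wv$ satisfies $\|x\|^2=Y+\epsilon Z$. Define an instance by
\[
x^TBx=Z,\qquad x^TA_ix=\sqrt{\pi_i}\,(a_i^Tv)^2\quad(2\le i\le q),
\]
with $A_1=0$, $\gamma=1$, $\phi>\|B\|$ and $A_0=B+\phi I$. By (\ref{eq:gap}), $f_S\ge c_k$.

The matrix $X=WW^T$ corresponds to replacing $vv^T$ by $I$, which gives $Y=1$ and $Z=0$. Thus $\tr X=1$, $\tr(BX)=0$ and $F(X)=\sum_i\pi_i\|a_i\|^4=1$, so $\ell_S\le1$. Theorem~\ref{thm:round} now gives $c_k\le f_S\le c_k\ell_S\le c_k$, and equality holds throughout.

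For given $q$, the upper bound is $c_r=3-6/(r+4)$ with $r\le\sqrt{2q+2}$. For the lower bound, take the instance above with $k$ of order $\sqrt q$ and add zero matrices.

(ii) Guruswami, Raghavendra, Saket and Wu \cite{GRSW} prove the following for all fixed $2<p<\infty$ and $\epsilon>0$. Given vectors $a_i\in\R^n$, it is NP-hard to approximate $\min_{\|x\|=1}(\sum_i|a_i^Tx|^p)^{1/p}$ within the factor $(1-\epsilon)(\E|g|^p)^{1/p}$, where $g$ is a standard normal variable.

Take $k=n$, $A_0=I$, $\phi=1/2$, $A_1=0$, $\gamma=1$ and $A_i=a_ia_i^T$ for $i\ge2$. Every unit vector is strictly feasible, and $f(x)=\sum_i(a_i^Tx)^4$. A factor $3-\eta$ for (\ref{P}) would give the factor $(3-\eta)^{1/4}<(\E\,g^4)^{1/4}$ for $p=4$.

(iii) It is NP-hard to decide whether a rational matrix $M$ has a nonzero null vector with at most $k$ nonzero entries \cite{TP}. Take $(\alpha,\gamma)=(1,0)$, $A_1=M^TM$, $A_0=I$ and $\phi=1/2$. The point $e_1$ is strictly feasible. An algorithm with any finite factor returns the value $0$ exactly when such a null vector exists.

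(iv) Since $B_{SS}\ne0$, there is a unit vector $u\in\R^S$ orthogonal to $V_S$. Take $(\alpha,\gamma)=(1,0)$ and $A_1=I+xu^T+ux^T\succeq0$. Then $f=1$ on $\Omega_S$, so $x$ is a minimizer. We have $u^Tx=0$, $u^TA_0x=0$ and $u^TA_1x=1$. Also $u^Tw=0$ whenever $w_S=0$. Multiplying the first equation of (\ref{KKT}) by $u^T$ would therefore give $1=0$.
\end{proof}

\end{document}
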